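# A distribution-free risk-reward newsvendor model with many correlated products: When the min-max order has a closed form

Claude

*Autonomous unpublished manuscript*

Du, Han and Zuluaga found a closed-form order for a newsvendor who sells one product, knows only the mean and variance of its demand, and maximizes the worst case of expected profit minus $\lambda$ standard deviations of profit. We study $n$ products with a known covariance matrix, with $\lambda>0$ and with risk measured on the total profit. Applying the single-product formula to each product guarantees an explicit value whenever the resulting orders are nonnegative. We give a necessary and sufficient condition for this value to be optimal.

Our main theorem verifies that condition for large portfolios with a factor structure. It assumes that no product dominates, that the residuals are nearly uncorrelated, that loadings, costs and coefficients of variation satisfy an explicit compatibility inequality, and that a narrow resonance window is avoided. The formula is then the exact and unique optimal order at finite $n$, with the same $\lambda$ as for one product. Under matching assumptions it is also asymptotically optimal for spectral risk criteria. For uncorrelated demands of limited variability, we obtain an asymptotically optimal closed form for every bounded spectral criterion.

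*Key words*: Distribution-free, multi-product newsvendor, risk-averse, mean-standard deviation, factor model, closed-form

---

## 1. Introduction

A firm that stocks many products is exposed to the variability of its total profit. This couples the ordering decisions, even when the products share no resource.

Let product $i=1,\dots,n$ have demand $S_i\ge0$, selling price $p_i>0$ and purchasing price $c_ip_i$, where $0<c_i<1$. An order vector $x$ earns

$$W(x)=\sum_i p_i\big(\min\{x_i,S_i\}-c_ix_i\big).$$

Write $f_\pi(x)$ and $g_\pi(x)$ for the mean and standard deviation of $W(x)$ when $S$ has distribution $\pi$. Call $\pi$ *feasible* if it is a distribution on $\mathbb R^n_+$ with the given mean $\mu$ and covariance matrix $\Sigma$. We assume that one exists. For a risk parameter $\lambda>0$, the problem is

$$h^*=\sup_{x\ge0}h(x),\qquad h(x)=\inf_{\pi\text{ feasible}}\big(f_\pi(x)-\lambda g_\pi(x)\big).\tag{1}$$

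Let $\sigma_i>0$ be the standard deviations and $R$ the correlation matrix. Put

$$d_i=2c_i-1,\qquad K_i=\sqrt{\lambda^2+4c_i(1-c_i)},\qquad q_i=p_i\sigma_i,\qquad s=\sqrt{p^\top\Sigma p},$$

and assume $s>0$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix.

### 1.1. The single-product order formula

For one product, Problem (1) has the following solution. At $\lambda=0$ it reduces to the rule of Scarf (1958).

**THEOREM 1.** (Du, Han and Zuluaga (2012)) Let $n=1$ and $p=1$. If $c(1+\sigma^2/\mu^2)\le1-\lambda\sigma/\mu$, then the order $\mu+(1-2c)\sigma/K$ is optimal, and $h^*=(1-c)\mu-\sigma K/2-\lambda\sigma/2$. Otherwise it is optimal to order nothing. $\square$

There are two reasons to doubt that this formula survives in a portfolio. First, the related multi-product model with conditional value-at-risk (CVaR) is NP-hard under mean-covariance information (Hanasusanto et al. (2015)). Second, with independent demands the effect of risk aversion on orders vanishes as the number of products grows (Choi et al. (2011)). We therefore ask:

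*Can Problem (1) have a closed-form solution for many correlated products, and what becomes of the risk parameter in it?*

### 1.2. An order formula for many products

Our candidate order and value are

$$x_i^*=\mu_i+\frac{(1-2c_i)\,\sigma_i}{\sqrt{\lambda^2+4c_i(1-c_i)}},\qquad H=\sum_ip_i\Big((1-c_i)\mu_i-\frac{\sigma_iK_i}{2}\Big)-\frac\lambda2\sqrt{p^\top\Sigma p}.\tag{2}$$

Let $w_i=q_i/K_i$ and $a=w/s$, and define

$$Y_i=\frac{K_i}{\sigma_i}(S_i-x_i^*),\qquad \ell(y)=1-\lambda a^\top(y-d).\tag{3}$$

Thus $\ell(Y)=1-\lambda p^\top(S-\mu)/s$. Our first result holds for every $n$ and every covariance matrix.

**THEOREM 2.** Suppose $x^*\ge0$. Then $h(x^*)\ge H$. Moreover, $h^*=H$ if and only if some feasible distribution satisfies

$$|Y_i|\le\ell(Y)\quad\text{almost surely, for all }i.\tag{4}$$

In that case $x^*$ is optimal. $\square$

Condition (4) is rigid. Both sides have second moment $1+\lambda^2$, so all $n$ inequalities must be equalities. For generic data this leaves at most $2^n$ demand vectors, which must reproduce every entry of $\Sigma$. The main result is that this can be done for a wide class of portfolios.

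Write $R=BB^\top+\Psi$, where $B$ is an $n\times k$ matrix of factor loadings. The number $k$ is arbitrary, and $B=0$ is allowed. Let $u\in\mathbb R^k$ be a unit vector with $B^\top q=\|B^\top q\|u$, and let $\bar z=\min_iK_ix_i^*/\sigma_i$. For $\delta,\varepsilon\in(0,1)$, consider the following assumptions.

**(A1) Weak residual correlation.** $\|\Psi-\operatorname{diag}\Psi\|\le\varepsilon$.

**(A2) Many products.** $\|q\|_\infty\le\varepsilon s$, $\ \|Bu\|_\infty\|q\|\le\varepsilon s$, and $\|Bu\|\,\|q\|\le s/\delta$.

**(A3) Compatibility.** We have $\lambda\le1/\delta$, and there is a random vector $F\in\mathbb R^k$ with mean zero and identity covariance such that, almost surely, $|u^\top F|\le1/\delta$ and

$$|d_i+K_i(BF)_i|+\delta\ \le\ 1-\lambda u^\top F\ \le\ \bar z-\delta\qquad\text{for all }i.\tag{5}$$

**(A4) Non-resonance.** $\big|s+\lambda p^\top(\mu-x^*)\big|\ge\lambda\|q\|_\infty\big(1+\|d\|+\|B\|\big)/\varepsilon$.

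**THEOREM 3.**

(i) For every $\delta$ there is $\varepsilon_0>0$, depending only on $\delta$, with the following property. If (A1)–(A4) hold with $\varepsilon\le\varepsilon_0$, then $x^*$ is the unique optimal solution of Problem (1), and $h^*=H$.

(ii) Conversely, fix finitely many products with $x^*\ge0$, whose loading matrix $B_0$ has independent columns and satisfies $B_0^\top q\ne0$. Form a portfolio of $N$ copies of each, with uncorrelated residuals. If $h^*=H$ for infinitely many $N$, then some $F$ with mean zero and identity covariance satisfies the left inequality of (5) with $\delta=0$. $\square$

To read the assumptions, suppose the $q_i$ are all of order one.

- Assumption (A2) holds for large $n$ if $B=0$, or if $\|B^\top q\|\ge\delta n\|q\|_\infty$.
- Assumption (A3) is a moment condition in dimension $k$ rather than $n$. It is a condition on the data only, since the worst case in (1) ranges over all feasible distributions. Its right inequality limits the coefficients of variation. Section 3.2 makes it explicit for one factor.
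- Assumption (A4) excludes a window of width $O(\sqrt n)$ for a quantity that ranges over an interval of length of order $n$.

Formula (2) also applies beyond the standard deviation. Let $Z\ge0$ be a bounded, nonconstant random variable with mean one. The associated *spectral criterion* (Acerbi (2002)) values a profit $W$ at $\inf\mathbb E[ZW]$, where the infimum is over all couplings of $Z$ and $W$. CVaR and its mixtures with the mean are examples. Define $h_Z(x)$ and $h_Z^*$ as in (1) with this criterion, and in (2) take $\lambda$ to be the standard deviation of $Z$.

**THEOREM 4.**

(i) Suppose the assumptions of Theorem 3(i) hold, with $1-\lambda u^\top F$ distributed as $Z$. Then, for a constant $C$ depending only on $\delta$,

$$H\le h_Z(x^*)\le h_Z^*\le H+C\sqrt\varepsilon\,\|q\|_1.$$

(ii) Suppose the demands are uncorrelated. Let $\kappa_i$ have the sign of $d_i$ and satisfy $\mathbb E\min\{Z,|\kappa_i|\}=|d_i|$. Put

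$$L_i=\sqrt{\mathbb E(Z^2-\kappa_i^2)^+},\qquad x_i^Z=\mu_i-\frac{\sigma_i\kappa_i}{L_i},\qquad H_Z=\sum_ip_i\Big((1-c_i)\mu_i-\frac{\sigma_iL_i}2\Big).$$

If $\sigma_i\|Z\|_\infty\le L_ix_i^Z$ for all $i$, then

$$H_Z-\tfrac12\|Z\|_\infty\|q\|\le h_Z(x^Z)\le h_Z^*\le H_Z.$$

Whenever $Z\ge|d_i|$, we have $L_i=K_i$ and $x_i^Z=x_i^*$.

(iii) Fix $Z$ and $\delta>0$. Consider a sequence of uncorrelated portfolios with $\|d\|_\infty+\delta\le Z\le\bar z-\delta$ and $\|q\|/\|q\|_1\to0$. Any orders with $h_Z(x)\ge h_Z^*-o(\|q\|_1)$ satisfy $\sum_ip_i|x_i-x_i^*|=o(\|q\|_1)$. $\square$

For products of comparable size, the loss terms in $H$ and $H_Z$ are of order $n$, while the error in (ii) is of order $\sqrt n$.

We do not compute $\varepsilon_0$, and we do not treat portfolios in which some products should be dropped. When (4) cannot be met, $H$ remains a guarantee for $x^*\ge0$, but it is not the optimal value.

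### 1.3. Related work

The closest result is Theorem 1. Gallego and Moon (1993) proved Scarf's rule by applying the Cauchy–Schwarz inequality to $|S-x|$, and the lower bound in Theorem 2 develops that idea.

With a full covariance matrix, the literature has concentrated on reformulations and approximations. Hanasusanto et al. (2015) use quadratic decision rules. Natarajan and Teo (2017) connect the risk-neutral problem to the Boolean quadric polytope. Liu et al. (2026) give a reformulation of that kind for CVaR, together with a scalable approximation. Condition (4) is likewise a condition on the moments of a sign vector. Theorem 3 shows that it can be met exactly.

Explicit multi-product rules are known under other information structures. Li, Mao and Valimoradi (2025) solve the single-product problem for coherent distortions. They also show that the multi-product problem separates when the dependence is unrestricted. Li, Peng, Shao and Teo (2026) treat demands driven entirely by one common shock. For *linear* payoffs, Li (2018) showed that a spectral criterion enters the worst case only through the variance of its weight. Theorem 4 gives conditions under which the same holds asymptotically for newsvendor profits. We know of no earlier exact closed-form solution of Problem (1) for large heterogeneous portfolios.

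Our construction borrows three devices: Krivine's (1979) inversion of a Gaussian correlation function, the pivotal method of Deville and Tillé (1998), and a cancellation argument for convex sets in the manner of Rådström (1952).

Section 2 outlines the proof of the main theorem, and Section 3 gives examples and insights. The Appendices contain the full proofs.

## 2. Proof of Theorem 3: high-level

*Step 1.* We write the gap to $H$ as a sum of squares. Since $2\min\{x,S\}=S+x-|S-x|$,

$$2W(x)=\sum_ip_i\big(S_i-d_ix_i-|S_i-x_i|\big).\tag{6}$$

Substituting (2) and (3), and using $d_i^2+K_i^2=1+\lambda^2$, gives

$$2\big(W(x^*)-H\big)=\frac s\lambda\big(1+\lambda^2-\ell(Y)\big)+\sum_iw_i\big(1+\lambda^2-|Y_i|\big).$$

Under every feasible distribution, $\mathbb E\ell(Y)^2=\mathbb EY_i^2=1+\lambda^2$. Hence any random variable $Z$ with $\mathbb EZ=1$ and $\mathbb EZ^2\le1+\lambda^2$ satisfies

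$$4\big(\mathbb E[ZW(x^*)]-H\big)\ \ge\ \frac s\lambda\,\mathbb E\big(Z-\ell(Y)\big)^2+\sum_iw_i\,\mathbb E\big(Z-|Y_i|\big)^2,\tag{7}$$

with equality when $\mathbb EZ^2=1+\lambda^2$. Theorem 2 follows from (7).

*Step 2.* We construct a distribution for which all the squares vanish. Let $K=\operatorname{diag}(K_i)$, and put

$$\Gamma=KRK,\qquad V=\{y\in\mathbb R^n:\ |y_1|=\dots=|y_n|=\ell(y)\le\bar z\}.$$

By (3), a random vector $Y\in V$ with mean $d$ and covariance $\Gamma$ defines a feasible demand distribution satisfying (4). The bound $\bar z$ keeps the demands nonnegative.

**THEOREM 5.** Suppose (A1)–(A4) hold and $\varepsilon$ is small enough in terms of $\delta$. Then there is a random pair $(Y,Z)$, with $Z$ distributed as $1-\lambda u^\top F$, such that

$$Y\in V,\qquad\mathbb EY=d,\qquad\operatorname{Cov}Y=\Gamma,\qquad|\ell(Y)-Z|\le C\sqrt\varepsilon,$$

where $C$ depends only on $\delta$.

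To prove it, we start near the point $d+KBF$, which satisfies (4) with room to spare, and move to $V$ by steps of mean zero. This matches the covariance only approximately. However, we can approximate *every* admissible matrix in a ball around $\Gamma$ to within half the radius of the ball. Convexity then forces $\Gamma$ itself to be attained.

*Step 3.* Theorems 2 and 5 give $h^*=H$. Applying this conclusion to nearby cost ratios shows that the optimal order is unique.

## 3. Numerical examples and managerial insights

### 3.1. Small portfolios

1. **One product.** Condition (4) confines demand to the interval with endpoints $\mu-2c\sigma/(K-\lambda)$ and $\mu+2(1-c)\sigma/(K+\lambda)$. The moments force all mass onto these endpoints. The lower one is nonnegative exactly when the condition of Theorem 1 holds.

2. **Four products.** Take uncorrelated demands with $p_i=1$, $c_i=1/2$, $\mu_i=100$, $\sigma_i=10$ and $\lambda=3/4$. Then $x_i^*=100$ and $H=167.5$. Let demand be a random permutation of $(120,80,80,80)$ with probability $1/5$, and of $(95,105,105,105)$ otherwise. This distribution is feasible and satisfies (4), so $h^*=167.5$. The profit has mean $184$ and standard deviation $22$.

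3. **Some condition is needed.** For two identical uncorrelated products with $c_i=1/2$,
$$\mathbb E\big[(\ell(Y)+Y_1)(\ell(Y)+Y_2)\big]=K_1(K_1-\sqrt2\,\lambda).$$
This is negative for $\lambda>1$. Then (4) is impossible, and $h^*>H$.

### 3.2. Impact of correlation

Within the range of Theorem 3, correlations have no effect on the optimal order. They enter the optimal value only through $\sqrt{p^\top\Sigma p}$.

With one factor, take $u=1$. The values of $F$ allowed by (A3) form an interval $[F_-,F_+]$. A variable with mean zero and variance one fits in it if and only if $F_-F_+\le-1$. This gives the following tests.

- For $B=0$, (A3) holds for some $\delta$ if and only if $(1-\|d\|_\infty)(\bar z-1)>\lambda^2$.
- If all loadings lie in $[0,\lambda/\sqrt{1+\lambda^2}]$, the left inequality of (5) holds, for small $\delta$, at every negative $F$ and every small positive $F$. So (A3) holds for any cost ratios once the coefficients of variation are small enough. This range of loadings widens with risk aversion.
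- Take $\lambda=1$, cost ratios in $[0.3,0.7]$, loadings in $[0,0.7]$ and coefficients of variation at most $0.24$. Then (A3) holds with $\delta=0.1$ and $F\in\{-4,1/4\}$.

### 3.3. Impact of the number of products

Consider $n$ identical products with $p_i=1$, $c_i=0.2$, $\sigma/\mu\le0.4$ and $\lambda=1$.

| Information | Safety stock per product | Loss per product |
|---|---|---|
| One product | $0.469\,\sigma$ | $1.140\,\sigma$ |
| Many uncorrelated products | $0.469\,\sigma$ | $(0.640+0.5/\sqrt n)\,\sigma$ |
| Many independent products, in the limit | $0.750\,\sigma$ | $0.400\,\sigma$ |

The last row is Scarf's rule. Independence gives $g_\pi(x)\le\|q\|$, so his orders are within $\lambda\|q\|$ of optimal.

Zero correlation is much weaker information. In our worst case, every product misses its order by the same random multiple $\ell(Y)$ of $\sigma_i/K_i$. A covariance matrix cannot rule out such common volatility. Consequently, of the two loss terms in Theorem 1, only $\lambda\sigma/2$ is diversified away.

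### 3.4. Impact of the risk criterion

For the average of the worst $\alpha$-fraction of profits, $Z$ takes the values $0$ and $1/\alpha$. Theorem 4(ii) then gives Scarf's order with $\sigma_i$ replaced by $\sigma_i/\sqrt\alpha$.

Now put weight $\omega$ on that criterion and weight $1-\omega>\|d\|_\infty$ on expected profit. For large uncorrelated portfolios with small coefficients of variation, Theorem 4(iii) shows that optimal orders approach (2) on average, with $\lambda=\omega\sqrt{(1-\alpha)/\alpha}$. If $c_i>1/2$, this order *increases* with risk aversion. Li, Mao and Valimoradi (2025) attribute that behavior of Theorem 1 to the incoherence of the mean-standard deviation criterion. In these portfolios, coherent criteria display it too.

## References

[1] C. Acerbi, Spectral measures of risk: a coherent representation of subjective risk aversion, *Journal of Banking and Finance*, 26 (2002) 1505-1518.

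[2] S. Choi, A. Ruszczyński and Y. Zhao, A multiproduct risk-averse newsvendor with law-invariant coherent measures of risk, *Operations Research*, 59 (2011) 346-364.

[3] J.-C. Deville and Y. Tillé, Unequal probability sampling without replacement through a splitting method, *Biometrika*, 85 (1998) 89-101.

[4] D. Du, Q. Han and L.F. Zuluaga, A distribution-free risk-reward newsvendor model: Extending Scarf's min-max order formula, preprint (2012). See also Q. Han, D. Du and L.F. Zuluaga, *Operations Research*, 62 (2014) 535-542.

[5] G. Gallego and I. Moon, The distribution free newsboy problem: review and extensions, *Journal of the Operational Research Society*, 44 (1993) 825-834.

[6] G.A. Hanasusanto, D. Kuhn, S.W. Wallace and S. Zymler, Distributionally robust multi-item newsvendor problems with multimodal demand distributions, *Mathematical Programming*, 152 (2015) 1-32.

[7] J.-L. Krivine, Constantes de Grothendieck et fonctions de type positif sur les sphères, *Advances in Mathematics*, 31 (1979) 16-30.

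[8] J.Y.-M. Li, Closed-form solutions for worst-case law invariant risk measures with application to robust portfolio optimization, *Operations Research*, 66 (2018) 1533-1541.

[9] J.Y.-M. Li, T. Mao and R. Valimoradi, Reconciling risk-aversion paradoxes in the distribution-free newsvendor problem: Scarf's rule meets dual utility, arXiv:2507.10735 (2025).

[10] Z. Li, Y. Peng, H. Shao and C.-P. Teo, The geometry of worst-case distributions: distorted utilities under moment ambiguity, arXiv:2606.24294 (2026).

[11] Y. Liu, S.Y. Gao, L. Zhang and Z. Zheng, A lifting-and-splitting framework for risk-averse distributionally robust multi-item newsvendor problems, Optimization Online (2026).

[12] K. Natarajan and C.-P. Teo, On reduced semidefinite programs for second order moment bounds with applications, *Mathematical Programming*, 161 (2017) 487-518.

[13] H. Rådström, An embedding theorem for spaces of convex sets, *Proceedings of the American Mathematical Society*, 3 (1952) 165-169.

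## Appendices

Appendices A and B prove Theorems 2 and 5. Appendices C and D then prove Theorems 3 and 4.

## Appendix A: Proof of Theorem 2

**LEMMA 1.** *If a feasible distribution satisfies (4), then $\mathbb E[\ell(Y)W(x)]\le H$ for every $x$.*

*Proof of Lemma 1.* The two sides of (4) have equal second moments, so $|Y_i|=\ell(Y)$. Therefore

$$\ell(Y)|S_i-x_i|\ge Y_i(S_i-x_i)=\ell(Y)|S_i-x_i^*|+Y_i(x_i^*-x_i).$$

Take expectations, using $\mathbb EY_i=d_i$ and $\mathbb E\ell(Y)=1$. By (6), $\mathbb E[\ell(Y)W(x)]\le\mathbb E[\ell(Y)W(x^*)]$. The right side equals $H$, by the equality case of (7) with $Z=\ell(Y)$. $\square$

*Proof of Theorem 2.* Given a feasible $\pi$, put

$$Z=1-\lambda\,\frac{W(x^*)-f_\pi(x^*)}{g_\pi(x^*)},$$

or $Z=1$ if $g_\pi(x^*)=0$. Then $f_\pi(x^*)-\lambda g_\pi(x^*)=\mathbb E[ZW(x^*)]$, and (7) gives $h(x^*)\ge H$.

Suppose $\pi$ satisfies (4). The variable $\ell(Y)$ has mean one and standard deviation $\lambda$. The Cauchy–Schwarz inequality and Lemma 1 give $f_\pi(x)-\lambda g_\pi(x)\le\mathbb E[\ell(Y)W(x)]\le H$ for all $x$. Hence $h^*=h(x^*)=H$.

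Conversely, suppose $h^*=H$. Then $h(x^*)=H$. Along a minimizing sequence of distributions, (7) gives $\mathbb E(|Y_i|-\ell(Y))^2\to0$ for each $i$. Nonnegativity of demand implies

$$\ell(Y)\le\ell_0:=1+\lambda p^\top\mu/s.\tag{8}$$

Thus $\mathbb E\big((|Y_i|-\ell_0)^+\big)^2\to0$, so $\|Y\|^2$ is uniformly integrable along the sequence. A weakly convergent subsequence therefore has a feasible limit. Under this limit, $|Y_i|=\ell(Y)$ for all $i$. $\square$

## Appendix B: Proof of Theorem 5

In this appendix, constants in $O(\cdot)$ depend only on $\delta$. Matrix error terms are in operator norm. Write

$$T=u^\top F,\qquad Z=1-\lambda T,\qquad\tilde B=KB,\qquad\tilde\Psi=K\Psi K,$$

$$b=\tilde Bu,\qquad\beta=\Gamma a,\qquad P=I-\beta a^\top.$$

Since $a^\top\Gamma a=1$, we have $a^\top\beta=1$, $a^\top P=0$ and $\Gamma=\beta\beta^\top+P\Gamma P^\top$.

### Appendix B1: Preliminary estimates

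Taking expectations in (5) gives $|d_i|\le1-\delta$. Hence $\delta\le K_i^2\le1+\delta^{-2}$. Also by (5),

$$\tilde\Psi_{ii}=\mathbb E\big[Z^2-(d_i+(\tilde BF)_i)^2\big]\ge\delta\,\mathbb EZ=\delta.$$

Together with (A1) and $\Psi_{ii}\le1$, this bounds the eigenvalues of $\tilde\Psi$ above and below by positive constants when $\varepsilon$ is small.

Put $\rho=\|B^\top q\|/s$. Then

$$a^\top\tilde B=\rho u^\top,\qquad1-\rho^2=a^\top\tilde\Psi a,\qquad\beta=\rho b+\tilde\Psi a,\qquad Pb=(1-\rho^2)b-\rho\tilde\Psi a.$$

The second identity gives $\|a\|=O(1)$ and $0\le1-\rho\le1-\rho^2=O(\|a\|^2)$. By (A2),

$$\|a\|_\infty=O(\varepsilon),\qquad\|b\|_\infty\|a\|=O(\varepsilon),\qquad\|b\|\,\|a\|=O(1).$$

By (A1), $\|\tilde\Psi a\|_\infty=O(\|a\|_\infty+\varepsilon\|a\|)=O(\varepsilon)$. Consequently

$$\|a\|+\|\beta\|\|a\|+\|P\|=O(1),\qquad\|\beta\|_\infty\|a\|+\|\beta-b\|_\infty+\|Pb\|_\infty=O(\varepsilon).\tag{9}$$

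### Appendix B2: Approximating every nearby covariance matrix

Let $\mathcal L$ be the space of symmetric matrices $M$ with $M_{ii}=\lambda^2a^\top Ma$ for all $i$. If $Y\in V$ has mean $d$, then $\mathbb EY_i^2=\mathbb E\ell(Y)^2$ for all $i$. This says precisely that $\operatorname{Cov}Y-\Gamma\in\mathcal L$.

**LEMMA 2.** *There is $C_1=C_1(\delta)$ such that the following holds when $\varepsilon,\tau>0$ are small enough in terms of $\delta$. For every $M\in\mathcal L$ with $\|M\|\le\tau$, there is a random vector $Y\in V$, defined jointly with $Z$, such that*

$$\mathbb EY=d,\qquad\|\operatorname{Cov}Y-\Gamma-M\|\le C_1(\sqrt\varepsilon+\tau^2),\qquad|\ell(Y)-Z|\le C_1(\varepsilon+\tau).$$

*Proof of Lemma 2.* The construction has five stages.

STAGE 1: *The factor part.* Let $\zeta$ be a symmetric random sign independent of $F$, and put

$$U=\beta T+\tilde B(I-uu^\top)F+\zeta Pb.$$

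The three terms are uncorrelated, and $P\tilde B(I-uu^\top)=\tilde B(I-uu^\top)$. It follows that

$$a^\top U=T,\qquad\mathbb E[UT]=\beta,\qquad\operatorname{Cov}U=\Gamma-P\tilde\Psi P^\top.$$

Moreover, $U-\tilde BF=(\beta-b)T+\zeta Pb$ has entries $O(\varepsilon)$ by (9).

Let $v=PMa+\frac12(a^\top Ma)\beta$. Then $\|v\|=O(\tau)$ by (9). Since $I=P+\beta a^\top$,

$$M=PMP^\top+v\beta^\top+\beta v^\top.$$

Define $m=d+U+vT$, $z=\ell(m)$ and $A=\tilde\Psi+M$. Then $\mathbb Em=d$ and

$$\operatorname{Cov}m=\Gamma+M+vv^\top-PAP^\top.\tag{10}$$

Also $z=Z+O(\tau)=O(1)$. For small $\varepsilon$ and $\tau$, (5) gives

$$|m_i|+\delta/2\le z\le\bar z-\delta/2.\tag{11}$$

Finally, $\mathbb Ez^2=1+\lambda^2a^\top(\operatorname{Cov}m)a$. Using (10), $M\in\mathcal L$ and $a^\top P=0$, we get

$$\mathbb E(z^2-m_i^2)=(PAP^\top)_{ii}+\lambda^2(a^\top v)^2-v_i^2=A_{ii}+O(\varepsilon+\tau^2).\tag{12}$$

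The last step uses (9) and the identity $(PAP^\top)_{ii}=A_{ii}-2\beta_i(Aa)_i+\beta_i^2a^\top Aa$.

STAGE 2: *Residuals with prescribed correlations.* Let $\Theta$ have zero diagonal and off-diagonal entries

$$\Theta_{ij}=\operatorname{arcsinh}(4\mathrm eA_{ij}/\delta^2).$$

We have $\|A-\operatorname{diag}A\|=O(\varepsilon+\tau)$. Schur's inequality says that the operator norm of an entrywise product is at most the product of the operator norms. Applying it to the power series of arcsinh gives $\|\Theta\|\le1$ for small $\varepsilon$ and $\tau$.

Let $G$ be a centered Gaussian vector with covariance $I+\Theta$, independent of $(F,\zeta)$. For $i\ne j$,

$$\mathbb E[\sin G_i\sin G_j]=\mathrm e^{-1}\sinh\Theta_{ij}=4A_{ij}/\delta^2.$$

Given $(F,\zeta,G)$, draw independent variables $Y_i^{(0)}\in\{-z,z\}$ with means $m_i+\frac\delta2\sin G_i$. This is possible by (11). Put $\xi=Y^{(0)}-m$, and let $\mathbb E_0$ denote expectation given $(F,\zeta)$. Then

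$$\mathbb E_0\xi=0,\qquad\mathbb E_0\xi_i\xi_j=A_{ij}\ \ (i\ne j),\qquad\mathbb E_0\xi_i^2=z^2-m_i^2.$$

By (12), $\operatorname{Cov}\xi=A+O(\varepsilon+\tau^2)$.

For every unit vector $y$, we also have

$$\mathbb E_0(y^\top\xi)^4=O(1).\tag{13}$$

Indeed, $\frac\delta2\sum_iy_i\sin G_i$ is a centered $O(1)$-Lipschitz function of a standard Gaussian vector. Gaussian concentration bounds its fourth moment. Given $G$, the remainder of $y^\top\xi$ is a sum of independent centered terms of size $O(|y_i|)$, so its fourth moment is bounded too.

STAGE 3: *Restoring the value of $\ell$.* Let $\mathcal G$ be the event $\|\beta\|_\infty|a^\top\xi|\le\sqrt\varepsilon$. By (9), (13) and Chebyshev's inequality, its complement has conditional probability $O(\varepsilon)$. Put

$$\xi'=1_{\mathcal G}P\xi-\mathbb E_0[1_{\mathcal G}P\xi].$$

For every unit vector $y$, (13) and the Cauchy–Schwarz inequality give

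$$\mathbb E_0\big[1_{\mathcal G^c}|y^\top P\xi|^j\big]=O(\sqrt\varepsilon),\qquad j=1,2.$$

So the centering term in $\xi'$ has norm $O(\sqrt\varepsilon)$, and $\operatorname{Cov}\xi'=PAP^\top+O(\sqrt\varepsilon+\tau^2)$.

For $\eta\in(0,1)$, set $Y^{(1)}=m+(1-\eta)\xi'$. Since $a^\top\xi'=0$, we have $\ell(Y^{(1)})=z$. Up to an error of at most $C_2\sqrt\varepsilon$ in each coordinate, $Y^{(1)}$ equals $\eta m+(1-\eta)Y^{(0)}$ on $\mathcal G$ and $m$ off $\mathcal G$. Here $C_2$ depends only on $\delta$. By (11),

$$(1-2\eta)z\le|\eta m_i+(1-\eta)Y_i^{(0)}|\le z-\eta\delta/2.$$

Choose $\eta=2C_2\sqrt\varepsilon/\delta$. Then

$$|Y_i^{(1)}|\le z\ \text{ always},\qquad\mathbb E\big[z^2-(Y_i^{(1)})^2\big]=O(\sqrt\varepsilon).\tag{14}$$

Since $\mathbb E_0\xi'=0$, (10) gives

$$\mathbb EY^{(1)}=d,\qquad\operatorname{Cov}Y^{(1)}=\Gamma+M+O(\sqrt\varepsilon+\tau^2).\tag{15}$$

STAGE 4: *Rounding all coordinates but one.* Call a coordinate *free* if its absolute value is less than $z$. While there are two free coordinates $i,j$, consider the line through the current point in the direction $e_i/a_i-e_j/a_j$. It meets the cube $[-z,z]^n$ in a segment. Move to an endpoint of this segment, choosing the probabilities so that the step has mean zero.

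Each step preserves $\ell$ and removes a free coordinate. After fewer than $n$ steps we reach a vector $Y^{(2)}$ with at most one free coordinate.

Each step $J$ has at most two nonzero entries, so $JJ^\top\preceq2\operatorname{diag}(J_i^2)$. Orthogonality of martingale increments and (14) give

$$0\preceq\operatorname{Cov}Y^{(2)}-\operatorname{Cov}Y^{(1)}\preceq2\operatorname{diag}\Big(\mathbb E(Y_i^{(2)})^2-\mathbb E(Y_i^{(1)})^2\Big)=O(\sqrt\varepsilon).$$

Thus (14) and (15) hold for $Y^{(2)}$ as well.

STAGE 5: *The last coordinate.* If no coordinate is free, put $Y=Y^{(2)}$. Otherwise write $Y^{(2)}=z\theta$, and let $j$ be the free coordinate. Let $\theta^\pm$ be $\theta$ with its $j$th entry replaced by $\pm1$. Then $\theta=\alpha\theta^++(1-\alpha)\theta^-$ for some $\alpha\in(0,1)$.

Put $D=1+\lambda a^\top d$ and $\nu=\varepsilon/(1+\|d\|+\|B\|)$. Since $sD=s+\lambda p^\top(\mu-x^*)$, (A4) gives $\lambda a_j/|D|=O(\nu)$. The equation $\ell(z\theta)=z$ reads $1/z=(1+\lambda a^\top\theta)/D$. Define $z^\pm$ by

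$$\frac1{z^\pm}=\frac{1+\lambda a^\top\theta^\pm}{D}=\frac1z+O(\nu).$$

Then $z^\pm=z(1+O(\nu))$, which lies in $(0,\bar z]$ by (11). Hence $z^\pm\theta^\pm\in V$.

Let $Y=z^+\theta^+$ with probability $\alpha z/z^+$, and $Y=z^-\theta^-$ with probability $(1-\alpha)z/z^-$. These probabilities sum to one, and the conditional mean of $Y$ is $Y^{(2)}$. Also $\ell(Y)=z+O(\nu)=Z+O(\varepsilon+\tau)$.

Outside coordinate $j$, the step $J=Y-Y^{(2)}$ equals $Y^{(2)}$ times a scalar of size $O(\nu)$. Therefore

$$JJ^\top\preceq2\operatorname{diag}(J_i^2)+O(\nu^2)\big(Y^{(2)}Y^{(2)\top}+I\big).$$

By (14), $\mathbb EJ_i^2=\mathbb E\ell(Y)^2-\mathbb E(Y_i^{(2)})^2=O(\sqrt\varepsilon)$. By (15),

$$\big\|\mathbb E\,Y^{(2)}Y^{(2)\top}\big\|=O(1+\|d\|^2+\|B\|^2).$$

Hence $\mathbb EJJ^\top=O(\sqrt\varepsilon)$, and (15) holds for $Y$. $\square$

### Appendix B3: Removing the error

*Proof of Theorem 5.* Put $\tau=4C_1\sqrt\varepsilon$. For small $\varepsilon$, the covariance error in Lemma 2 is at most $\tau/2$.

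Consider all joint laws of $(Y,Z)$ under which $Z$ has its prescribed law, $Y\in V$, $\mathbb EY=d$ and $|\ell(Y)-Z|\le C_1(\varepsilon+\tau)$. They form a convex set. It is weakly compact, because $V$ is compact and $Z$ is bounded. The corresponding matrices $\operatorname{Cov}Y-\Gamma$ therefore form a compact convex set $\mathcal C\subset\mathcal L$, which is nonempty by Lemma 2.

Suppose $0\notin\mathcal C$. Then some linear functional $\Phi$ on $\mathcal L$, of dual norm one, is negative on all of $\mathcal C$. Choose $M\in\mathcal L$ with $\|M\|=\Phi(M)=\tau$. Lemma 2 supplies $M'\in\mathcal C$ with $\|M'-M\|\le\tau/2$. Then $\Phi(M')\ge\tau/2>0$, a contradiction. $\square$

## Appendix C: Proof of Theorem 3

In the next lemma, $\varphi(x;c)$ stands for either $h(x)$ or $h_Z(x)$, with the cost ratios displayed. We write $H(c)$ likewise.

**LEMMA 3.** *Let $\|d\|_\infty\le1-\delta$, $\lambda\le1/\delta$ and $0<t\le\delta/4$. Suppose $\varphi(x;c)\ge H(c)-\eta$, and $\varphi(x;c')\le H(c')+\eta$ whenever $\|c'-c\|_\infty\le t$. Then*

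$$\sum_ip_i|x_i-x_i^*|\le2\eta/t+O(t)\|q\|_1,$$

*with a constant depending only on $\delta$.*

*Proof of Lemma 3.* Purchasing costs are deterministic, so

$$\varphi(x;c)=\varphi(x;c')+\sum_ip_i(c_i'-c_i)x_i.$$

The function $H$ is separable in $c$. By (2), $\partial H/\partial c_i=-p_ix_i^*$, and $\partial^2H/\partial c_i^2=O(q_i)$ in the range considered. Therefore

$$\sum_ip_i(c_i-c_i')(x_i-x_i^*)\le2\eta+O(t^2)\|q\|_1.$$

Choose $c_i-c_i'=t\operatorname{sgn}(x_i-x_i^*)$. $\square$

*Proof of Theorem 3.* (i) Assumption (A3) implies $\bar z>0$, so $x^*\ge0$. Choose $\varepsilon_0$ so that Theorem 5 applies with parameters $(\delta/2,2\varepsilon)$ whenever $\varepsilon\le\varepsilon_0$.

The vector $BF$ is bounded by (5). By continuity, (A1)–(A4) hold with these relaxed parameters for all $c'$ in a neighborhood of $c$. Theorems 5 and 2 show that the optimal value is $H(c')$ throughout that neighborhood. In particular, $h^*=H$ and $x^*$ is optimal. For any optimal $x$, Lemma 3 with $\eta=0$ and $t\to0$ gives $x=x^*$.

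(ii) Here $q$ and the index $i$ refer to the fixed products. For each of the given values of $N$, Theorem 2 provides a feasible distribution satisfying (4). Since $s/N\to\|B_0^\top q\|>0$, the bound (8) is uniform in $N$. So the standardized demands are uniformly bounded.

Let $X_i$ be the average standardized demand of the $N$ copies of product $i$. The vector $X$ has mean zero and covariance $B_0B_0^\top+O(1/N)$. Averaging (4) over the copies gives

$$|d_i+K_iX_i|\le1-\lambda Nq^\top X/s.$$

A subsequential weak limit of $X$ has mean zero and covariance $B_0B_0^\top$. It thus equals $B_0F$, where $F$ has mean zero and identity covariance. In the limit, the inequality becomes $|d_i+K_i(B_0F)_i|\le1-\lambda u^\top F$. $\square$

## Appendix D: Proof of Theorem 4

(i) The Cauchy–Schwarz inequality gives $h_Z\ge h$, so $h_Z(x^*)\ge H$. For the upper bound, use the pair $(Y,Z)$ of Theorem 5. The function $\min\{x_i,\cdot\}$ is 1-Lipschitz, so $W(x)$ has standard deviation at most $\|q\|_1$. By Lemma 1,

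$$\mathbb E[ZW(x)]=\mathbb E[\ell(Y)W(x)]+\operatorname{Cov}\big(Z-\ell(Y),W(x)\big)\le H+C\sqrt\varepsilon\,\|q\|_1.$$

(ii) The function $t\mapsto\mathbb E\min\{Z,t\}$ increases continuously and strictly from $0$ to $1$ on $[0,\|Z\|_\infty]$. Thus $\kappa_i$ is well defined and $L_i>0$. If $Z\ge|d_i|$, then $\kappa_i=d_i$ and $L_i^2=1+\lambda^2-d_i^2=K_i^2$.

For this part, redefine $Y_i=L_i(S_i-x_i^Z)/\sigma_i$, which has mean $\kappa_i$ and variance $L_i^2$. Put $\phi_i(z)=\operatorname{sgn}(d_i)\min\{z,|\kappa_i|\}$, so that $\mathbb E\phi_i(Z)=d_i$.

*Lower bound.* For $z\ge0$ and real $y$, we claim that

$$z|y|\le\tfrac12(y-\kappa_i)^2+\phi_i(z)y+\tfrac12(z^2-\kappa_i^2)^+.$$

If $z\ge|\kappa_i|$, the right side equals $(y^2+z^2)/2$, and the claim holds. If $z<|\kappa_i|$ and $\kappa_iy\ge0$, then $\phi_i(z)y=z|y|$. In the remaining case the claim reduces to $4z|y|\le(|y|+|\kappa_i|)^2$, which also holds.

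Hence, for any feasible demand and any coupling with $Z$,

$$\mathbb E\big[Z|S_i-x_i^Z|\big]\le\sigma_iL_i+d_i(\mu_i-x_i^Z)+\mathbb E\big[\phi_i(Z)(S_i-\mu_i)\big].$$

Substituting in (6),

$$\mathbb E[ZW(x^Z)]\ge H_Z+\frac12\sum_ip_i\,\mathbb E\big[(Z-\phi_i(Z))(S_i-\mu_i)\big].$$

Write $\frac12(z-\phi_i(z))=\int_0^z\gamma_i(t)\,dt$, where $0\le\gamma_i\le1$. The last term then equals

$$\int_0^{\|Z\|_\infty}\operatorname{Cov}\Big(1_{\{Z>t\}},\ \sum_i\gamma_i(t)p_iS_i\Big)dt.$$

The indicator has standard deviation at most $1/2$. The sum has standard deviation at most $\|q\|$, because the demands are uncorrelated. This proves the lower bound.

*Upper bound.* Given $Z$, draw the $Y_i$ independently, as follows. If $Z\le|\kappa_i|$, let $Y_i=\kappa_i$. Otherwise let $Y_i\in\{-Z,Z\}$, with conditional mean $\kappa_i$.

The $Y_i$ are uncorrelated, with means $\kappa_i$ and variances $L_i^2$. Since $|Y_i|\le\|Z\|_\infty$, the hypothesis makes the resulting demands nonnegative. Furthermore,

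$$\mathbb E[ZS_i]=\mu_i,\qquad\mathbb E[Z\operatorname{sgn}Y_i]=d_i,\qquad\mathbb E[Z|Y_i|]=L_i^2+\kappa_id_i.$$

For every $x$, it follows that

$$\mathbb E\big[Z|S_i-x_i|\big]\ge\mathbb E\big[Z\operatorname{sgn}(Y_i)(S_i-x_i)\big]=\sigma_iL_i+d_i(\mu_i-x_i).$$

By (6), $\mathbb E[ZW(x)]\le H_Z$.

(iii) Decrease $\delta$ if necessary, so that $\lambda\le1/\delta$. Recall that $\bar z=\min_i(K_i\mu_i/\sigma_i-d_i)$. Changing $c_i$ by at most $t$ changes $d_i$ by at most $2t$, and changes $K_i$ by a factor $1+O(t)$. So for all $t$ below a constant depending only on $\delta$ and $Z$, the inequalities $\|d\|_\infty\le Z\le\bar z$ remain valid at every $c'$ with $\|c'-c\|_\infty\le t$.

Since $s=\|q\|$, part (ii) gives $h_Z(x;c')\le H(c')+\lambda\|q\|/2$. Also $h_Z^*\ge h(x^*)\ge H(c)$. Lemma 3 therefore applies with $\eta=o(\|q\|_1)$, and

$$\limsup\frac{\sum_ip_i|x_i-x_i^*|}{\|q\|_1}=O(t).$$

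Letting $t\to0$ completes the proof. $\square$
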